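# How Much Do In-Distribution Labels Help Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector can be trained with or without the class labels of its in-distribution (ID) data. Labels are believed to matter most when OOD inputs lie close to the ID classes. We determine their minimax value. Suppose that features are unit vectors in $\mathbb R^d$, and that a linear probe separates each ID class from the OOD data with margin $\gamma$. Let $k$ be the largest number of classes that share an observed label. We prove that the sample size needed for risk $\varepsilon$ is

$$\varepsilon^{-1}\gamma^{-(d-1)+(d-k)/2^k+o(1)}$$

whenever $d\ge k+11k^22^k$. The lower bound holds for every $d\ge k$. Full labels therefore take the square root of the nearest-neighbor cost $\gamma^{-(d-1)}$, and each further class hidden under one label removes about half of the remaining gain in the exponent. In the same range of dimensions, the proof determines the sharp exponent of the minimal distance problem for points and flats of codimension $k$.

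## 1. Introduction

Anomaly detection and OOD detection both ask whether a test input belongs with the training data. The first usually ignores class labels, while the second relies on them. Du, Sun and Li (2024) initiated the theoretical comparison of the two. Working with spectral representations, they gave sufficient conditions for labels to reduce a surrogate of the linear probing error. They identified near OOD as the favorable case.

Their analysis compares two particular training objectives. It leaves open whether a better unlabeled method could close the gap, and how large the gap can be. We ask:

> **RQ: How many samples do ID labels save, when both sides use the best possible detector?**

We keep two ingredients of their study: separation by linear probes, and a parameter measuring how near the OOD data are. We hold the representation fixed and allow every learning rule.

The problem turns out to be geometric. Its complexity is the largest number of points on a sphere that can each be cut off from all the others by $k$ halfspaces with margin $\gamma$. We relate this number to the *minimal distance problem*, which asks how many points can each carry a flat that stays away from the other points. For lines in the plane, the exponent is $3/2$, by the upper bound of Cohen, Pohoata and Zakharov (2024) and the construction of Pohoata (2026). Our question requires arbitrary codimension.

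The paper makes three contributions.

- We find the exact minimax exponent of OOD detection with full, coarse or absent labels, when the dimension is large relative to $k$ (Theorem 1).
- In that range, we prove that the minimal distance problem in codimension $k$ has exponent $d-(d-k)/2^k$ (Theorem 2).
- We prove the lower bounds in every dimension. In particular, merging just two labels always costs a factor of at least $\gamma^{-d/4+o(1)}$.

## 2. Problem Setup

Features lie on the unit sphere $S^{d-1}$, with $d\ge2$, as is common in distance-based detection (Sun et al., 2022). An ID distribution $\mathbb P_{\mathcal{XY}}$ has labels in $\{1,\dots,c\}$ and marginal $\mathbb P_{\rm id}$. The class probabilities are arbitrary and may be zero.

**Definition 1 (Separable domain).** A pair $(\mathbb P_{\mathcal{XY}},\mathbb P_{\rm ood})$ is *$\gamma$-separable* if every class has a unit vector $\xi$ such that $\langle \xi,x-z\rangle\ge\gamma$ for all $x$ in the support of that class and all $z$ in the support of $\mathbb P_{\rm ood}$.

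Equivalently, the maximum logit of some linear head with unit weight vectors separates ID from OOD with margin $\gamma$, and each class clears the margin on its own logit. Small $\gamma$ is the near OOD regime.

**Definition 2 (OOD detection with and without ID labels).** Fix a partition $\pi$ of the classes into groups, and let $k$ be the size of the largest group. The learner receives $n$ independent ID features, each with the group of its class. It sees no OOD data, and outputs a set $R$ of flagged points. Its risk is

$$\mathbb E\big[\mathbb P_{\rm id}(R)+\mathbb P_{\rm ood}(R^c)\big].$$

Let $n_\pi(\varepsilon,\gamma)$ be the least $n$ for which some learner, possibly randomized, has risk at most $\varepsilon$ on every $\gamma$-separable domain.

The *labeled case* is $k=1$, and the *unlabeled case* is $k=c$. Other partitions describe superclass labels.

## 3. Analysis Framework

**Overview.** We make two reductions: from learning to isolated sets, and from isolated sets to points and flats. Both are proved in Appendix D. Constants in this section depend only on $d$ and $k$.

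### 3.1 Isolated Sets

**Definition 3.** A set $X\subset S^{d-1}$ is *$(k,\gamma)$-isolated* if every $x\in X$ has unit vectors $\xi_1,\dots,\xi_k$ such that

$$\max_l\langle\xi_l,x'-x\rangle\ge\gamma\qquad\text{for all }x'\in X\setminus\{x\}.$$

Let $N_k(\gamma)$ be the largest size of such a set.

Any one point of an isolated set could be OOD while all the others are ID.

**Lemma 1.** For $0<\varepsilon\le1/2$,

$$\frac{N_k(\gamma)-2}{4\varepsilon}\le n_\pi(\varepsilon,\gamma)\le\frac{cN_k(\gamma)}{\varepsilon}.$$

### 3.2 Points and Flats

**Definition 4.** Consider points $p_1,\dots,p_n$ in the unit ball of $\mathbb R^d$ and affine subspaces $F_i\ni p_i$ of codimension $k$. Let $F(d,k,\gamma)$ be the largest $n$ for which one can have $\operatorname{dist}(p_j,F_i)\ge\gamma$ for all $i\ne j$. Let $\vec F(d,k,\gamma)$ be the largest $n$ when this is required only for $i<j$.

**Lemma 2.** For small $\gamma$, we have $N_1(\gamma)\asymp\gamma^{-(d-1)/2}$ and $N_k(\gamma)\lesssim\gamma^{-(d-1)}$. For $2\le k\le d$,

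$$\gamma^{-(d-1)/2}F(d-1,k-1,3k\sqrt\gamma)\ \lesssim\ N_k(\gamma)\ \lesssim\ \gamma\,\vec F(d,k,\gamma/6).$$

## 4. Theoretical Results

### 4.1 The Value of ID Labels

**Theorem 1.** Fix $d,c,\pi$, and put

$$e(d,k)=d-1-\frac{(d-k)_+}{2^k}.$$

As $\gamma\to0$, uniformly in $0<\varepsilon\le1/2$,

$$n_\pi(\varepsilon,\gamma)\ge\varepsilon^{-1}\gamma^{-e(d,k)+o(1)}.$$

The matching upper bound holds if $d\ge k+11k^22^k$, if $k=1$, or if $k\ge d$.

| Largest group $k$ | $1$ | $2$ | $3$ | $\ge d$ |
|---|---|---|---|---|
| $e(d,k)$ | $\frac{d-1}2$ | $\frac{3d-2}4$ | $\frac{7d-5}8$ | $d-1$ |
| Proved exact for | all $d$ | $d\ge178$ | $d\ge795$ | all $d$ |

**Interpretation and key insights.**

1. *Near OOD benefits most.* In the range of the theorem, labels on $c\le d$ classes save a factor $\gamma^{-(d-1)/2+(d-c)/2^c+o(1)}$. For two classes this is $\gamma^{-d/4+o(1)}$.
2. *The coarsest label decides.* The exponent depends on the labeling only through its largest group.
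3. *Linear structure loses its value quickly without labels.* Its gain over the nearest-neighbor exponent $d-1$ is at most $(d-k)_+/2^k$.

### 4.2 The Minimal Distance Problem

**Theorem 2.** Let $1\le k\le d$ and $\phi=d-(d-k)/2^k$. As $\gamma\to0$:

(a) $F(d,k,\gamma)\ge\gamma^{-\phi+o(1)}$.

(b) If $d\ge k+11k^22^k$, then $F(d,k,\gamma)\le\vec F(d,k,\gamma)\le\gamma^{-\phi-o(1)}$.

**Proof idea.** For (a), we write a vector of algebraic integers with $k$ digits, each twice as long as the previous one. The $l$-th equation of a flat excludes the points that first differ in digit $l$.

For (b), we rescale a hypothetical larger family until it is well spread. We then find the expected number of near-incidences at a coarse scale, and use Fourier analysis to carry them down to scale $\gamma$. The new difficulty in codimension $k$ is that the Fourier error has a term for every linear combination of the $k$ equations. Summing these terms separately loses a power of $\gamma$. Lemma 4 removes the loss by showing that, around a typical point, heavy boxes of given dimensions have essentially one orientation.

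Appendix B states the two underlying theorems, and Appendix C proves them.

## 5. Related Work

**OOD detection theory.** Fang et al. (2022) and Garov and Chaudhuri (2025) study when OOD detection is learnable. Our detector is a version, with labels, of the latter's maximal zero OOD risk procedure. Isolated sets are a margin version of the star sets of Hanneke and Yang (2015). Du et al. (2024) and Yang, Yu and Desell (2025) study the role of labels through learned representations. Our bounds concern all learners on a fixed representation.

**The minimal distance problem.** We take from Cohen et al. (2024) the use of phase-space boxes, and the division of the proof into an initial estimate and a high–low inequality. The high–low method goes back to Roth and to Guth, Solomon and Wang (2019).

The trace and norm argument in our construction is due to Pohoata (2026), who built on Hunter et al. (2026) and raised the higher-dimensional question. We add the digit expansion.

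For lines in $\mathbb R^d$, Theorem 2(a) gives the lower exponent $d-2^{1-d}$, compared with $d-O(1/\log d)$ in Hunter et al. Maldague, Wang and Zakharov (2025) proved an upper exponent below $3$ for lines in $\mathbb R^3$, and suggested $d-1/d$ as a target for analytic methods. Our construction shows that this target is unattainable for every $d\ge3$.

**Other tools.** Our choice of an extremal pair of exponents adapts the maximal-slope idea of Fitzpatrick (1984) and Preiss (1990). The bound on $N_1$ is Dudley's (1974) projection argument. We handle the ordering with the Rademacher–Menshov decomposition.

## 6. Conclusion

For linearly separable features, the minimax value of ID labels is an explicit power of the OOD margin. The matching upper bound remains open for $2\le k<d<k+11k^22^k$. Our results are worst-case, and they do not measure the additional effect of labels on learning the representation.

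## References

- J. Borcea and P. Brändén (2008). Applications of stable polynomials to mixed determinants. *Duke Math. J.* 143.
- P. Brändén (2007). Polynomials with the half-plane property and matroid theory. *Adv. Math.* 216.
- A. Cohen, C. Pohoata and D. Zakharov (2024). Lower bounds for incidences. arXiv:2409.07658.
- X. Du, Y. Sun and Y. Li (2024). When and how does in-distribution label help out-of-distribution detection? *ICML*.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Z. Fang et al. (2022). Is out-of-distribution detection learnable? *NeurIPS*.
- S. Fitzpatrick (1984). Differentiation of real-valued functions and continuity of metric projections. *Proc. AMS* 91.
- K. Garov and K. Chaudhuri (2025). A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821.
- L. Guth, N. Solomon and H. Wang (2019). Incidence estimates for well spaced tubes. *GAFA* 29.
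- S. Hanneke and L. Yang (2015). Minimax analysis of active learning. *JMLR* 16.
- Z. Hunter, C. Pohoata, J. Verstraëte and S. Zhang (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.
- D. Maldague, H. Wang and D. Zakharov (2025). Heilbronn's triangle problem in three dimensions. arXiv:2510.26644.
- C. Pohoata (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
- D. Preiss (1990). Differentiability of Lipschitz functions on Banach spaces. *J. Funct. Anal.* 91.
- Y. Sun, Y. Ming, X. Zhu and Y. Li (2022). Out-of-distribution detection with deep nearest neighbors. *ICML*.
- H. Yang, Q. Yu and T. Desell (2025). Can we ignore labels in out-of-distribution detection? *ICLR*.

---

# Appendix

## A. Notations and Basic Facts

Fix $m\ge1$, $k\ge0$ and $\Gamma\ge11k^2$. Implicit constants may depend on these and on fixed exponents. They never depend on the configuration or on the scale parameter $L$. The letter $K$ denotes a fixed bounded set, which may grow from line to line. Singular values $s_1\ge s_2\ge\cdots$ are listed in decreasing order.

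### A.1 Phase Space

Let $\mathbf H=\mathbb R^m\times\mathbb R^{k\times m}\times\mathbb R^k$, with group law

$$(x,\Xi,u)(x',\Xi',u')=(x+x',\ \Xi+\Xi',\ u+u'+\Xi x').$$

An element $\omega=(x,\Xi,u)$ represents the point $(x,u)$ together with the flat of slope $\Xi$ through it. The last component of $\omega^{-1}\omega'$ is

$$D(\omega,\omega')=u'-u-\Xi(x'-x).$$

Put $U=\{|x|,\|\Xi\|,|u|\le1\}$.

A *shape* is a pair $z=(r,A)$ with $r>0$ and $A\in GL_k(\mathbb R)$. It defines the automorphism $\varphi_z(x,\Xi,u)=(rx,A\Xi,rAu)$. A *box* of shape $z$ is a map $g=\omega_0\varphi_z(\cdot)$, or its image $gU$. Shapes multiply under composition, and

$$D(g\omega,g\omega')=rA\,D(\omega,\omega').$$

We write $D^z=(rA)^{-1}D$.

A shape is *contracting* if $r\le1$ and $\|A\|\le1$. Let $a=\log(1/r)$, let $b_j=\log s_j(A^{-1})$, and let $b=\sum_jb_j$. Define the *type* $\tau(z)=(a,b)$ and the *size* $|z|=\max(a,b_1)$. For $v=(\alpha,\beta)\in\mathbb R^2$, define

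$$\mathfrak m_v(z)=\exp\Big(-\alpha a-\beta b-\Gamma\sum_j(j-1)b_j\Big).$$

We use the same notation for boxes. Each sum $b_1+\dots+b_l=\log\|\wedge^lA^{-1}\|$ is subadditive, and $b$ is additive. Therefore

$$\mathfrak m_v(zz')\le\mathfrak m_v(z)\,\mathfrak m_v(z').\tag{1}$$

### A.2 Configurations

A *configuration* $\mu$ is a finite sequence $\omega_1,\dots,\omega_n\in\mathbf H$ with positive weights $\mu_i$. Repetitions are allowed. We treat $\mu$ as a measure of total mass $\|\mu\|$, and write $D_{ij}=D(\omega_i,\omega_j)$. Its incidence count and energy are

$$I_\mu(\delta)=\sum_{i\le j}\mu_i\mu_j\mathbf 1[|D_{ij}|\le\delta],\qquad E_\mu(z)=\sum_{i,j}\mu_i\mu_j\mathbf 1[\omega_i^{-1}\omega_j\in\varphi_zU].$$

A configuration in $U$ is *$v$-spread to depth $L$* if $\mu(gU)\le\mathfrak m_v(g)$ for every contracting box with $|g|\le L$. In particular, $\|\mu\|\le1$.

### A.3 Basic Facts

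Put $\operatorname{dist}(A,A')=\log\max(\|A^{-1}A'\|,\|A'^{-1}A\|)$. Fix a maximal $1$-separated set of contracting matrices. A *net shape* has its matrix in this set and $r\in\{1,e^{-1},e^{-2},\dots\}$.

**(F1) Tiles.** Partition $\mathbf H$ into the Voronoi cells of a fine net for a left-invariant Riemannian metric, and apply $\varphi_z$. We call the resulting sets *$z$-tiles*. Two points of one tile satisfy $\omega^{-1}\omega'\in\varphi_zU$, and every set $\omega\varphi_zK$ meets $O(1)$ tiles. Thus $E_\mu(z)\asymp\sum\mu(\text{tile})^2$. Energies and maximal box masses change by only a bounded factor if $U$ is enlarged to $K$, or if the shape moves a bounded distance.

**(F2) Counting shapes.** A $1$-separated set of matrices within distance $\sigma$ of $A_0$ has $O(e^{2k^2\sigma})$ elements. To see this, round the entries of $A_0^{-1}A$ to precision $e^{-\sigma}/(4k)$.

**(F3) Hulls and intersections.** Take a singular value decomposition $A'^{-1}A=O\operatorname{diag}(e^{-\sigma_j})O'$. With $\sigma^\pm=\max(\pm\sigma,0)$, set

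$$A\vee A'=A'O\operatorname{diag}(e^{\sigma_j^-}),\qquad A\wedge A'=A'O\operatorname{diag}(e^{-\sigma_j^+}).$$

Up to bounded dilation, their ellipsoids are the convex hull and the intersection of the ellipsoids of $A$ and $A'$.

If $r'=re^{-t}$ with $t\ge0$, then the intersection of two boxes of shapes $(r,A)$ and $(r',A')$ is covered by

$$O\Big(\exp\sum_j\min(t,\sigma_j^+)\Big)$$

boxes of shape $(r',A\wedge A')$. Indeed, translate a common point to the identity and use the columns of $A'O$ as a basis. On the intersection, $|x|\lesssim r'$, row $j$ of $\Xi$ is $O(e^{-\sigma_j^+})$, and $|u_j|\lesssim r'\min(1,e^{t-\sigma_j})$. Now subdivide the range of $u_j$ into intervals of length $r'e^{-\sigma_j^+}$.

**(F4) Rescaling and deleting rows.** Let $\mu$ be $v$-spread to depth $L$, and let $g$ be contracting. Restrict $\mu$ to $gU$, apply $g^{-1}$, and divide by $\mathfrak m_v(g)$. By (1), the result is $v$-spread to depth $L-|g|$.

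Spreadness is invariant under rotations of $\mathbb R^k$. Deleting $l$ rows of $\Xi$ and $u$ gives, after division by a constant, an $(\alpha-l,\beta)$-spread configuration. This is because the preimage in $U$ of a box of shape $(r,A)$ is covered by $O(r^{-l})$ boxes of shape $(r,\operatorname{diag}(A,I_l))$.

## B. Main Theorems

Call $v$ *good* if, for every $\epsilon>0$, there are $\eta>0$ and $L_0$ with the following property. Whenever $L\ge L_0$ and $\mu$ is $v$-spread to depth $3L$, with $\|\mu\|\ge e^{-\eta L}$ and $\log(2n)\le e^{\eta L}$, we have

$$I_\mu(e^{-L})\ge e^{-(k+\epsilon)L}.$$

**Theorem 3 (Spread configurations have many incidences).** Every $v=(\alpha,\beta)$ with $\alpha+\beta>m+k+1$ is good.

Increasing either coordinate of $v$ preserves goodness with the same constants. Hence $\eta$ and $L_0$ can be chosen uniformly on any compact subset of an open set of good vectors.

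**Theorem 4 (Anisotropic form of Theorem 2(b)).** Suppose $m\ge11k^22^k$ and $0<\epsilon\le1$. For $M\in GL_k(\mathbb R)$, put

$$V(M)=\sum_{j=1}^kw_j\log_+s_j(M),\qquad w_j=1+\epsilon+m2^{-j}.$$

There is $C=C(m,k)$ such that the following holds for every $J\ge1$ and all sufficiently large $L$. If $\|M\|\le e^{JL}$, and $\omega_1,\dots,\omega_n\in U$ satisfy $|MD_{ij}|\ge e^L$ for all $i<j$, then

$$n\le e^{CL+V(M)}.$$

## C. Proofs of Main Theorems

The lemmas cited here are proved in Appendix D, independently of this section.

### C.1 Proof of Theorem 2(a)

Put $m=d-k$. Let $\mathcal O$ be the ring of integers of a totally real number field of degree $q$. On $\mathcal O^m$, define $|\xi|^2=\operatorname{Tr}(\xi\cdot\xi)$. This Euclidean norm bounds every conjugate of every coordinate, and it is at least $1$ on nonzero vectors. Constants in this proof may depend on the field.

**Step 1: The points and flats.** For a large integer $Q$, set

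$$Z=Q^{2^k},\qquad Y_l=Q^{2^{l-1}},\qquad B_l=Z/Y_l^2\qquad(1\le l\le k).$$

Choose digits $\xi_l\in\mathcal O^m$ with $|\xi_l|\le Y_l/8$. Choose also $a_l\in\mathcal O$ with $\operatorname{Tr}a_l=0$ and $|a_l|\le Z$. Define

$$x_l=\sum_{j\ge l}B_j\xi_j,\qquad u_l=2\xi_l\cdot x_l-B_l\,\xi_l\cdot\xi_l+a_l.$$

Since $B_{l+1}Y_{l+1}=B_l$, we have $|x_{l+1}|\le B_l/4$, where $x_{k+1}=0$.

To each choice, associate the point $(x_1,u_1,\dots,u_k)$ and the flat through it with equations $\Delta u_l=2\xi_l\cdot\Delta x_1$. The trace-zero lattice has rank $q-1$, so the number of choices is

$$\asymp Z^{qm(1-2^{-k})+(q-1)k}.$$

**Step 2: No other point lies on a flat.** For two different choices, put

$$D_l=u_l'-u_l-2\xi_l\cdot(x_1'-x_1).$$

If all the digits agree, then $D_l=a_l'-a_l\ne0$ for some $l$. Otherwise, let $l$ be the first level at which they differ, and put $\Delta=\xi_l'-\xi_l$. Then $x_1'-x_1=x_l'-x_l$, and expansion gives

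$$D_l=B_l\,\Delta\cdot\Delta+2\Delta\cdot x'_{l+1}+a_l'-a_l.$$

Hence $\operatorname{Tr}D_l\ge B_l|\Delta|^2-B_l|\Delta|/2>0$.

**Step 3: Separation.** In both cases, some $D_l$ is a nonzero algebraic integer whose conjugates are all $O(Z)$. Its field norm has absolute value at least $1$. Under a fixed real embedding, its absolute value is therefore $\gtrsim Z^{1-q}$.

Under that embedding, all coordinates and slopes are $O(Z)$. After scaling into the unit ball, all cross distances are $\gtrsim Z^{-q-1}$. Take the largest $Q$ for which this bound is at least $\gamma$. The resulting exponent is

$$\frac{qm(1-2^{-k})+(q-1)k}{q+1}.$$

Totally real fields exist in arbitrarily large degree, and this expression tends to $\phi$ as $q\to\infty$. ∎

### C.2 Proof of Theorem 3

We use induction on $k$, with $\Gamma$ fixed. For $k=0$, we have $I_\mu\ge\|\mu\|^2/2$, so every $v$ is good. Let $k\ge1$.

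**Step 1: An extremal counterexample.** Let $\mathcal B$ be the set of vectors that are not good and satisfy $\alpha+\beta\ge m+k+1$.

The set $U$ is covered by $O(e^{(m+k)L})$ boxes of shape $(e^{-L},I)$. It is also covered by $O(e^{(m+1)L})$ boxes of shape $(1,\operatorname{diag}(e^{-L},1,\dots,1))$. Thus $v$ is vacuously good if $\alpha>m+k$ or $\beta>m+1$. So $\mathcal B$ is bounded.

Suppose that some $v_0\in\mathcal B$ has coordinate sum at least $m+k+1+4\epsilon_0$, where $0<\epsilon_0\le1$. Choose $o=(-R,-R)$ with $R$ so large that every $v\in\mathcal B$ with $|v-o|\ge|v_0-o|$ has two properties:

- $\alpha+\beta\ge m+k+1+3\epsilon_0$;
- both coordinates of $\mathbf e=(v-o)/|v-o|$ are at least $1/2$.

Put $\Lambda=\sup_{v\in\mathcal B}|v-o|$. We choose further constants in the following order.

1. Set $\vartheta=\epsilon_0/(100k)$ and $\rho=\vartheta^{2k+1}$.
2. For all such $v$ and $1\le l\le k$, the vector $(\alpha-l,\beta)$ is good for $k-l$ rows, by induction. Let $\eta_*$ be a common value of $\eta$ for accuracy $\epsilon_0/16$.
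3. Take $\zeta>0$ small in terms of these constants and $\Lambda$. Then take $N$ large, and then $\delta>0$ small.
4. Choose $v\in\mathcal B$ with $|v-o|\ge\max(|v_0-o|,\Lambda-\delta)$. Let $\epsilon$ witness that $v$ is not good.
5. Take $\theta>0$ small, then $\eta>0$ small, and finally $L$ large. Put $T=\theta L$.

Since $v$ is not good, we may choose $L$ and a configuration $\mu$ that satisfies the hypotheses of Appendix B but has

$$I_\mu(e^{-L})<e^{-(k+\epsilon)L}.\tag{2}$$

Write $\mathfrak m=\mathfrak m_v$. Constants in $O(T)$ will be independent of $\theta$ and $\eta$. Thus any bound $I_\mu(e^{-L})\ge e^{-kL-O(T)}$ contradicts (2).

**Step 2: Heavy boxes of prescribed type.** Let $w$ be one of

$$NT\mathbf e,\qquad NT\mathbf e+(0,T),\qquad t\mathbf e\quad(0\le t\le T).$$

*Claim.* Let $g$ be contracting, with $|g|\le(N+2)T$. Let $\nu$ be a restriction of $\mu$ that is supported in $gU$ and has mass at least $e^{-\zeta'T}\mathfrak m(g)$, where $\zeta'\le3\zeta$. Then some contracting box $h$ satisfies

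$$|\tau(h)-w|\le\rho T,\qquad \nu(ghU)\ge e^{-(\zeta'+\zeta)T}\mathfrak m(gh).$$

To prove this, put $\Lambda'=\Lambda+\delta$ and define

$$\psi(\tau)=\Lambda'|w-\tau|-(v-o)\cdot(w-\tau),\qquad G(h)=\log\frac{\mathfrak m(gh)}{\nu(ghU)}.$$

Then $\psi(\tau)\ge\delta|w-\tau|$, and $\psi(0)\le2\delta|w|+\Lambda T/(2N)\le\zeta T$.

Minimize $G(h)+\psi(\tau(h))$ over contracting boxes with $|h|\le5L/2$. The minimum exists by compactness and lower semicontinuity. Spreadness gives $G\ge0$. Comparison with the identity shows that the minimum is at most $(\zeta'+\zeta)T\le4\zeta T$. This proves the mass bound and gives $|h|=O(T)$.

It remains to bound $y=w-\tau(h)$. Suppose that $|y|>\rho T$, and put $v'=o+\Lambda'y/|y|$. Then

$$|v'-v|^2\le2\Lambda'\psi(\tau(h))/|y|\le8\Lambda'\zeta/\rho\le\epsilon_0^2/4.$$

Restrict $\nu$ to $ghU$, apply $(gh)^{-1}$, and normalize to obtain a configuration $\tilde\nu$ of mass one. Let $h'$ be contracting, with type $\tau=(a,b)$ and size at most $2L$. We use (1), minimality, and the inequality $|y-\tau|\le|y|-\tau\cdot y/|y|+|\tau|^2/(2|y|)$. They give

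$$\tilde\nu(h'U)\le\min\Big\{e^{4\zeta T}\mathfrak m_v(h'),\ \ e^{\Lambda'|\tau|^2/(2\rho T)}\mathfrak m_{v'}(h')\Big\}.\tag{3}$$

This has two consequences.

First, $\tilde\nu$ is $(v-(\epsilon_0,\epsilon_0))$-spread to depth $2L$. Use the first bound in (3) when $a+b\ge4\zeta T/\epsilon_0$, and the second otherwise.

Second, put $t'=\delta\rho T/(6(k+1)\Lambda')$ and $v''=v'-(\delta/4,\delta/4)$. The second bound shows that $\tilde\nu$ is $v''$-spread to depth $3t'$. We have $|v''-v|\le\epsilon_0$ and $|v''-o|\ge\Lambda+\delta/2$. By the definition of $\Lambda$, all such $v''$ are good, with uniform constants. Hence

$$I_{\tilde\nu}(e^{-t'})\ge e^{-(k+\epsilon_0/4)t'}.$$

Lemma 6, applied with only the identity shape, now gives $I_{\tilde\nu}(e^{-L})\ge e^{-kL-O(T)}$. Since $\nu(ghU)\ge e^{-O(T)}$ and $gh$ contracts $D$, this contradicts (2). The claim follows.

**Step 3: Two transverse partitions.** Apply the claim repeatedly, with $g$ the identity and $\zeta'=\zeta$, each time removing the points found. For either of the types $NT\mathbf e+(0,T)$ and $NT\mathbf e$, this partitions at least three quarters of the mass into pieces. Each piece lies in a box $g$ whose type is within $\rho T$ of the prescribed one, and has mass at least $e^{-2\zeta T}\mathfrak m(g)$.

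Consider a point covered by both partitions, with box matrices $A$ and $A_0$ respectively. Write the singular values of $A_0^{-1}A$ as $e^{-\sigma_j}$. Since $\sum_j\sigma_j\ge T/2$, the largest $\sigma_j$ exceeds $\vartheta T$. Hence some $t_0\in\{\vartheta^2T,\vartheta^4T,\dots,\vartheta^{2k}T\}$ has no $\sigma_j$ in the interval $(\vartheta t_0,t_0/\vartheta)$. Fix a value of $t_0$ that works on a set $X_0$ of mass at least $\|\mu\|/(2k)$.

Within each piece of the second partition, apply the claim to the remaining part of $X_0$, with $w=t_0\mathbf e$. Repeat while that part has at least a $1/(4k)$ fraction of the piece's mass. This produces disjoint subpieces $P'$ of total mass at least $\|\mu\|/(4k)$.

Every index $j$ so covered belongs to a piece $P(j)$ of the first partition and to a subpiece $P'(j)$. Let $(r,A)$ and $(r',A')$ be the shapes of their boxes. Then

$$\mu(P)\ge e^{-2\zeta T}\mathfrak m(r,A),\qquad\mu(P')\ge e^{-4\zeta T}\mathfrak m(r',A'),$$

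and $t=\log(r/r')$ lies in $[t_0/4,2t_0]$. Passing from $A_0$ to $A'$ decreases each singular exponent by an amount in $[0,2t_0]$. So, for some $l\ge1$, the singular exponents of $A'^{-1}A$ satisfy:

$$\text{exactly $l$ of them are at least $5t$, and the others are at most $4\vartheta t$.}\tag{4}$$

Let $z(j)$ be a net shape at bounded distance from $(r,A\vee A')$, chosen as a function of the two pieces.

Keep only the indices $j$ for which at least half the mass of $P'(j)$ has index at least $j$. This retains at least half the mass. Then pigeonhole so that the following are constant:

- the number $l$;
- the integer parts of $t$, $\log\mathfrak m(r,A)$ and $\log\mathfrak m(r',A')$;
- the first component of $z(j)$, and the profile of its matrix, as defined in Lemma 4 with $M=e^{3L}I$.

There are $L^{O(1)}$ possibilities, so we retain a set $X$ of mass at least $e^{-2\eta L}$. Replace $t$ by its integer part. Write $\mathfrak m_1,\mathfrak m_2,\mathfrak m_+$ for the weights of $(r,A)$, $(r',A')$ and $z(j)$, which are now constant up to bounded factors. By (F3), (4), spreadness and Lemma 3(a),

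$$\mu(P(j)\cap P'(j))\lesssim e^{(l+5k\vartheta)t}\,\frac{\mathfrak m_1\mathfrak m_2}{\mathfrak m_+}\qquad(j\in X).\tag{5}$$

**Step 4: The shape $z(j)$ varies little within a piece.** Choose $K$ so that $\omega_j\varphi_{z(j)}K$ contains $P(i)\cup P'(i)$ whenever $z(i)=z(j)$ and $i,j$ lie in the same $z(j)$-tile. Put

$$\kappa(j)=\mu(\omega_j\varphi_{z(j)}K)/\mathfrak m_+.$$

Fix a dyadic $\kappa\le1$. Consider a shape $z$ and a $z$-tile containing some $j\in X$ with $z(j)=z$ and $\kappa\le\kappa(j)<2\kappa$. The indices $i\in X$ in that tile with $z(i)=z$ use $O(\kappa\mathfrak m_+e^{2\zeta T}/\mathfrak m_1)$ pieces $P$ and $O(\kappa\mathfrak m_+e^{4\zeta T}/\mathfrak m_2)$ pieces $P'$. By (5), their total mass is

$$\lesssim\kappa^2\mathfrak m_+e^{(k+1/2)t}.$$

Choose one such $j$ for each pair of shape and tile. For fixed $z$, the sets $\omega_j\varphi_zK$ have bounded overlap. Each has mass at least $\kappa\mathfrak m_+$, and is contained in an enlarged $z$-box around any of its points. Lemma 4(b) therefore bounds the number of pairs by $O(\kappa^{-3/2}/\mathfrak m_+)$.

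Summing over dyadic $\kappa$, the indices with $\kappa(j)<\kappa_0:=e^{-2(k+1)t}$ have mass $O(e^{-t/2})$. Remove them from $X$.

By Lemma 4(c), the points at which two $\kappa_0$-heavy shapes are at distance at least $2t$ have mass $O(e^{-4t})$. Discard the pieces $P$ that consist entirely of such points. Discard also those with $\mu(P\cap X)<e^{-3\eta L}\mu(P)$.

The remaining set $X$ has mass at least $e^{-3\eta L}$. Each remaining piece has $\mu(P\cap X)\gtrsim e^{-3\zeta T}\mathfrak m_1$. For $j\in P\cap X$, the shape $z(j)$ is $\kappa_0$-heavy at every point of $P$. Hence these shapes are within distance $2t$ of one another.

**Step 5: Counting incidences.** Fix a remaining piece $P$, with shape $(r,A)$. For $j\in P\cap X$, let $A_j$ be the matrix of $z(j)$. Then $\|A_j^{-1}A\|\lesssim1$.

Apply (4) to one index $j_0\in P\cap X$. It gives an $l$-dimensional subspace $Y$ on which $A_{j_0}^{-1}A$ has norm $O(e^{-5t})$. By Step 4, every $A_j^{-1}A$ has norm $O(e^{-3t})$ on $Y$.

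Rescale $\mu|_{P\cap X}$ by the box of $P$, and delete the directions in $Y$, as in (F4). The result is $(\alpha-l,\beta)$-spread to depth $3t$ and has mass at least $e^{-\eta_*t}$. Apply the induction hypothesis at scale $t$. The pairs $i\le j$ in $P\cap X$ with $|D_{ij}^{z(j)}|\lesssim e^{-t}$ then have mass

$$\gtrsim\mathfrak m_1^2\,e^{-(k-l+\epsilon_0/16)t}.$$

Extend each such pair by any $j'\in P'(j)$ with $j'\ge j$. These indices have mass $\gtrsim e^{-4\zeta T}\mathfrak m_2$. The identity

$$D_{ij'}=D_{ij}+D_{jj'}+(\Xi_j-\Xi_i)(x_{j'}-x_j)$$

shows that, for $z=z(j)$,

$$i\le j',\qquad\omega_i^{-1}\omega_{j'}\in\varphi_zK,\qquad|D^z_{ij'}|\lesssim e^{-t}.\tag{6}$$

There are $\gtrsim e^{-3\eta L}/\mathfrak m_1$ remaining pieces $P$. Given $(i,j')$, the middle index $j$ lies in $P(i)\cap P'(j')$, whose mass is bounded by (5). Consequently,

$$\sum_z\frac{(\mu\otimes\mu)\{(i,j')\text{ satisfying (6)}\}}{\mathfrak m(z)}\ \gtrsim\ e^{-(k+5k\vartheta+\epsilon_0/16)t-5\zeta T}.$$

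By our choice of constants, the sum is at least $e^{-(k+\epsilon_0/4)t}$. All the shapes have size $O(T)$. Lemma 6 gives $I_\mu(e^{-L})\ge e^{-kL-O(T)}$, contradicting (2). ∎

### C.3 Proof of Theorem 4

We use induction on $k$. For $k=0$, the hypothesis forces $n\le1$. For $k\ge1$, take $\Gamma=11k^2$, so that $w_j-w_{j+1}\ge\Gamma$. Separation gives $\log n=O(JL)$.

**Step 1: Rescaling.** Among boxes $g$ with $\|rA\|\le1$, choose one that maximizes

$$\#\{i:\omega_i\in gU\}\,e^{-V(rMA)}$$

up to a factor of $2$. It suffices to prove the bound for the points in this box, rescaled by $g^{-1}$, with $rMA$ in place of $M$. After rotations, we may assume that $M=\operatorname{diag}(e^{\rho_1},\dots,e^{\rho_k})$ with $\rho_1\ge\dots\ge\rho_k$. The uniform probability configuration $\mu$ now satisfies

$$\mu(hU)\le2e^{V(rMA)-V(M)}\tag{7}$$

for every box $h$ of shape $(r,A)$ with $\|rA\|\le1$.

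Suppose first that $\rho_k<6L$. Partition $U$ into $e^{O(L)}$ sets on which $|D|\le e^{-6L}$. In each set, delete the last row and double the remaining matrix. Separation is preserved, and $V$ increases by at most $O(1)$. The induction hypothesis finishes this case.

From now on, assume $\rho_k\ge6L$.

**Step 2: The initial estimate.** For contracting shapes of size at most $3L$, all singular values of $rMA$ are at least $1$. The inequality $\|\wedge^l(MA)\|\le\|\wedge^lM\|\,\|\wedge^lA\|$ and summation by parts give

$$V(M)-V(rMA)\ge a\sum_jw_j+\sum_jw_{k+1-j}\,b_j.$$

Thus $\mu/2$ is $(\sum_jw_j,\,w_k)$-spread to depth $3L$. These two exponents sum to $m+(k+1)(1+\epsilon)$. Theorem 3 gives

$$I_\mu(e^{-L})\ge e^{-(k+\epsilon/4)L}.\tag{8}$$

**Step 3: The Fourier error.** Let $N(u)=\#\{j:\rho_j>u\}$. We estimate the quantities $P_s,Q_s$ of Lemma 5. We have

$$\log\det M_s=\int_0^sN,\qquad V(M)-V(MM_s^{-1})\ge\int_0^s\big(N+m(1-2^{-N})\big).$$

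Hence (7) gives

$$P_s\lesssim\exp\int_0^sm2^{-N}.$$

For $\lambda\in\Omega_s$, the singular values $e^{\rho_j'}$ of $MA_\lambda$ interlace those of $M$. They are $\gtrsim1$, because $|M^{-1}\lambda|\le2$. So the intervals $(\rho_j',\rho_j)$ are disjoint, lie above $-O(1)$, and have total length $s+O(1)$. On the $j$-th interval, $N=j$. Since $2^{-N(u)}$ is nondecreasing,

$$V(M)-V(MA_\lambda)\ge\int_0^s(1+\epsilon+m2^{-N})-O(1).$$

The frequencies $\lambda\in\Omega_s$ for which $A_\lambda$ is within bounded distance of a given matrix lie in an ellipsoid of volume $O(e^s)$. Apply Lemma 4(a) to each of the $L^{O(1)}$ profiles. This gives

$$Q_s\lesssim L^{O(1)}\exp\Big(-\epsilon s-\int_0^sm2^{-N}\Big).$$

Therefore $P_sQ_s\lesssim L^{O(1)}e^{-\epsilon s}$.

**Step 4: Conclusion.** Lemma 5 with $t=L$, together with (8), gives $p(0)\gtrsim e^{-\epsilon L/4}$. The terms with $i<j$ contribute negligibly to $p(0)$, since $|MD_{ij}|\ge e^L$, $\det M\le e^{kJL}$, and $\chi$ is a Schwartz function. The diagonal contributes $\chi(0)\det M/n$. Thus

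$$n\lesssim e^L\det M\le e^{L+V(M)}.\qquad∎$$

### C.4 Proofs of Theorem 2(b) and Theorem 1

Put $m=d-k$. By choosing a maximal minor, we can write each flat as a graph over some $m$ coordinates, with all slope entries at most $1$ in absolute value. Pass to a fixed fraction of the flats that use the same coordinates, and write $p_i=(x_i,u_i)$. Then $\omega_i=(x_i,\Xi_i/d,u_i/d)$ lies in $U$, and $|D_{ij}|\ge\gamma/d$ for $i<j$.

Apply Theorem 4 with $e^{(J-1)L}=d/\gamma$ and $M=e^{JL}I$. Here $V(M)=JL(\phi+k\epsilon)$. Letting $\epsilon\to0$ and $J\to\infty$ proves Theorem 2(b).

For $2\le k\le d$, Lemma 2 and Theorem 2(a) give $N_k$ the lower exponent

$$\frac{d-1}2+\frac12\Big(d-1-\frac{d-k}{2^{k-1}}\Big)=e(d,k).$$

In its range of dimensions, Theorem 2(b) gives the upper exponent $\phi-1=e(d,k)$. The cases $k=1$ and $k\ge d$ follow from the first assertions of Lemma 2 and the monotonicity of $N_k$ in $k$. Lemma 1 now proves Theorem 1. ∎

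## D. Necessary Lemmas

### D.1 Proof of Lemma 1

**Upper bound.** Flag $z$ if, for every group $G$, the training points from $G$ can be covered by $|G|$ halfspaces of the form $\{x:\langle\xi,x-z\rangle\ge\gamma\}$ with $|\xi|=1$. Every OOD point is flagged.

Draw $n+1$ ID examples, and test each against the other $n$. The flagged examples from any one group form a $(k,\gamma)$-isolated set. By exchangeability, the risk is at most $cN_k/(n+1)$.

**Lower bound.** Take an isolated set $x_0,\dots,x_{N-1}$ with $N=N_k\ge3$, and put $p=2\varepsilon$. Choose $i$ uniformly from $\{1,\dots,N-1\}$, and let the OOD distribution be the point mass at $x_i$. The ID distribution puts mass $1-p$ on $x_0$ and spreads mass $p$ uniformly over the other $N-2$ points. The vectors attached to $x_i$ assign the ID points to the $k$ classes of one group, so this domain is $\gamma$-separable.

Given the sample, $i$ is uniform on the set $S$ of unseen indices in $\{1,\dots,N-1\}$. If the learner flags a fraction $f$ of $S$, its conditional risk is at least

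$$1-f+fp\,\frac{|S|-1}{N-2}\ \ge\ p\,\frac{|S|-1}{N-2}.$$

Since $\mathbb E|S|\ge N-1-np$, risk at most $\varepsilon$ requires $n\ge(N-2)/(4\varepsilon)$. ∎

### D.2 Proof of Lemma 2

Isolated sets are $\gamma$-separated, so $N_k\lesssim\gamma^{-(d-1)}$.

**The case $k=1$.** Every $\sqrt{2\gamma}$-separated set is isolated, using $\xi=-x$. Conversely, given an isolated set, choose $t_i\ge1$ so that $y_i=x_i-t_i\xi_i$ has norm $2$. Then

$$\langle y_i-y_j,x_i-x_j\rangle\ge|x_i-x_j|^2+2\gamma.$$

So the $y_i$ are $2\sqrt{2\gamma}$-separated, and $N_1\asymp\gamma^{-(d-1)/2}$.

**Lower bound for $2\le k\le d$.** Choose $\asymp\gamma^{-(d-1)/2}$ centers $y\in S^{d-1}$ at mutual distance at least $6\sqrt\gamma$. In each $y^\perp$, place an extremal family for $F(d-1,k-1,3k\sqrt\gamma)$, scaled by $\sqrt\gamma$. Lift its points to the sphere by $w\mapsto w+\sqrt{1-|w|^2}\,y$.

For a lifted point $x$, let $e_1,\dots,e_k$ be the unit vertices of a regular simplex centered at the origin, in the normal space of its flat within $y^\perp$. Let $x'$ be another lifted point.

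- If $x'$ has the same center, then $\max_l\langle e_l,x'-x\rangle\ge3\gamma$ and $\langle-y,x'-x\rangle\ge-\gamma$.
- If $x'$ has another center, these two quantities are at least $0$ and $7\gamma$, respectively.

Thus the vectors $\xi_l=(e_l-y)/\sqrt2$ isolate $x$.

**Upper bound.** Given an isolated set with vectors $\xi_{il}$, put $\xi'_{il}=\xi_{il}-2x_i$. For $1/2\le r'\le r\le1$,

$$\langle\xi'_{il},\,r'x_j-rx_i\rangle\ge r'\langle\xi_{il},x_j-x_i\rangle+(r-r').$$

Take all the points $rx_i$, with radii in $[1/2,1]$ spaced by $\gamma$, and order them by decreasing radius. Through $rx_i$, choose a flat of codimension $k$ orthogonal to all the $\xi'_{il}$. Since $|\xi'_{il}|\le3$, every later point is at distance at least $\gamma/6$ from this flat. Hence $N_k/(2\gamma)\le\vec F(d,k,\gamma/6)$. ∎

### D.3 Heavy Boxes Have Few Orientations

Let $w_1,\dots,w_k$ be real numbers with $w_j-w_{j+1}\ge\Gamma$. For an invertible matrix $M$, put

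$$\Psi(A)=\sum_jw_j\log s_j(MA).$$

For fixed $r$, the function $\log\mathfrak m_v(r,A)$ has this form up to an additive constant, with scalar $M$ and $w_j=\beta+(k-j)\Gamma$. The constants below do not depend on $M$.

**Lemma 3.** Put $\Delta=\Psi(A)+\Psi(A')-\Psi(A\vee A')-\Psi(A\wedge A')$.

(a) We always have $\Delta\ge-O(1)$.

(b) If $s_j(MA)\asymp s_j(MA')$ for every $j$, then $\Delta\ge\Gamma\operatorname{dist}(A,A')-O(1)$.

*Proof.* By (F3), the four matrices $(MA)(MA)^\top,\dots$ have the form $\sum_jt_jy_jy_j^\top$ for fixed vectors $y_j$. They correspond to two positive vectors $t$ and to their coordinatewise maximum and minimum.

The polynomial $\det(\zeta I+\sum_jt_jy_jy_j^\top)$ is real stable, meaning that it has no zero with all variables in the open upper half-plane (Borcea and Brändén, 2008). Differentiation and real specialization preserve stability unless the result is zero. So its coefficients in $\zeta$ are stable, as are its specializations at $\zeta>0$.

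A multiaffine real stable polynomial $f$ satisfies $\partial_if\,\partial_jf\ge f\,\partial_i\partial_jf$ at real points (Brändén, 2007). The logarithms of all these polynomials are therefore submodular on the positive orthant.

Let $R_l=\sum_{j\le l}\rho_j$, where $\rho_j=\log s_j(MA)$. Use a prime for $A'$, and superscripts $+$ and $-$ for $A\vee A'$ and $A\wedge A'$. The coefficient of $\zeta^{k-l}$ is comparable to $e^{2R_l}$. Hence

$$\Delta_l:=R_l+R_l'-R_l^+-R_l^-\ge-O(1).$$

Also $\Delta_0=\Delta_k=0$, and $\Delta=\sum_{l<k}(w_l-w_{l+1})\Delta_l$. This proves (a).

For (b), submodularity at $\zeta=e^{2u}$ gives

$$\sum_j(\rho_j^+-u)_++\sum_j(\rho_j^--u)_+\le2\sum_j(\rho_j-u)_++O(1).$$

Take $u=\rho_{l+1}$. Keep $l+1$ terms of the first sum and $l$ terms of the second. We obtain

$$\Delta_l\ge\rho^+_{l+1}-\rho_{l+1}-O(1)\qquad(0\le l<k).$$

The differences on the right sum to $\sum_j\sigma_j^+$, in the notation of (F3). Since $\sum_j\sigma_j=O(1)$, this sum is at least $\operatorname{dist}(A,A')-O(1)$. ∎

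**Lemma 4.** Let $M\ge2I$ be diagonal, and put

$$\mathcal L=\{A:\|A\|\le1,\ \|(MA)^{-1}\|\le1\}.$$

The *profile* of $A$ is $(\lfloor\log s_j(MA)\rfloor)_j$. Fix $r$. Suppose that $\|\mu\|\le1$, and that every box of shape $(r,A)$ with $A\in\mathcal L$ has mass at most $\mathfrak m(A)=C_*e^{\Psi(A)}$.

Let $\mathcal A\subset\mathcal L$ be $1$-separated, with a single profile. Let $\mathcal A_\kappa(\omega)$ be the set of its *$\kappa$-heavy* members, those with $\mu(\omega\varphi_{r,A}K)\gtrsim\kappa\,\mathfrak m(A)$. For $\kappa\lesssim1$ and $\sigma\ge1$:

(a) $\sum_{A\in\mathcal A}E_\mu(r,A)/\mathfrak m(A)\lesssim1$;

(b) $\int|\mathcal A_\kappa(\omega)|\,d\mu\lesssim\kappa^{-1/2}$;

(c) $\mu\{\omega:\operatorname{diam}\mathcal A_\kappa(\omega)\ge\sigma\}\lesssim\kappa^{-2}e^{-6k^2\sigma}$.

The constants do not depend on $M$, $r$ or $C_*$.

*Proof.* A matrix that satisfies the two conditions of $\mathcal L$ up to a constant is at bounded distance from $\mathcal L$. To see this, replace $AA^\top$ by $AA^\top/C+M^{-2}$ for a large constant $C$. By (F1), we may therefore use the mass bound for hulls and intersections.

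Let $\mathcal S$ be the supremum of the sum in (a) over all admissible families $\mathcal A$. It is finite because $\mathcal L$ is compact.

Fix $A,A'\in\mathcal A$, and write $A^+=A\vee A'$ and $A^-=A\wedge A'$. Let $G$ be the set on which both $A$ and $A'$ are $\kappa$-heavy. Take an $(r,A^+)$-tile $R$ and a sufficiently large bounded enlargement $R^*$.

A maximal disjoint subfamily of heavy boxes shows that $G\cap R$ is covered by $O(\mu(R^*)/(\kappa\mathfrak m(A)))$ boxes of shape $(r,A)$. The same holds for $A'$. By (F3) with $t=0$, each intersection of two such boxes has mass $O(\mathfrak m(A^-))$. Summing over $R$ and using Lemma 3(b) gives

$$\mu(G)\lesssim\kappa^{-2}e^{-\Gamma\operatorname{dist}(A,A')}\,\frac{E_\mu(r,A^+)}{\mathfrak m(A^+)}.$$

Consider the pairs at distance in $[\sigma,\sigma+1)$, and round their hulls to a net in $\mathcal L$. By (F2), each rounded hull comes from $O(e^{4k^2\sigma})$ pairs. The hulls have $O((1+\sigma)^k)$ profiles. Since $\Gamma\ge11k^2$, summation yields

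$$\int\#\{A,A'\in\mathcal A_\kappa(\omega):\operatorname{dist}(A,A')\ge\sigma\}\,d\mu\lesssim\kappa^{-2}e^{-6k^2\sigma}\mathcal S.\tag{9}$$

By (F2), $|\mathcal A_\kappa(\omega)|$ is at most $O(e^{2k^2\sigma})$ plus the integrand of (9). Take $\sigma=\sigma_*+\log(1/\kappa)/(4k^2)$, for a large constant $\sigma_*$. Then

$$\int|\mathcal A_\kappa|\,d\mu\lesssim\kappa^{-1/2}\big(e^{2k^2\sigma_*}+e^{-6k^2\sigma_*}\mathcal S\big).\tag{10}$$

Multiply by $\kappa$, sum over dyadic $\kappa\lesssim1$, and take the supremum over $\mathcal A$. This gives

$$\mathcal S\lesssim e^{2k^2\sigma_*}+e^{-6k^2\sigma_*}\mathcal S.$$

For $\sigma_*$ large enough, the last term is absorbed. This proves (a). Now (10) gives (b), and (9) gives (c). ∎

### D.4 Passing from Coarse to Fine Scales

Fix a Schwartz function $\chi\ge0$ on $\mathbb R^k$, with $\chi(0)>0$ and $\hat\chi$ supported in the unit ball. For $|\lambda|\ge1$, let $A_\lambda$ be the matrix that contracts the direction of $\lambda$ by the factor $1/|\lambda|$ and fixes $\lambda^\perp$.

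**Lemma 5 (Ordered high–low inequality).** Let $\nu$ be a configuration of $n$ points in $K$. Let $t\ge0$, and let $M\ge e^tI$ be diagonal. Put

$$p(y)=\det M\sum_{i\le j}\nu_i\nu_j\,\chi(M(D_{ij}+y)).$$

For integers $s\ge1$, define

$$M_s=\min(M,e^sI),\qquad\Omega_s=\{\lambda:e^{s-1}\le|\lambda|\le2e^s,\ |M^{-1}\lambda|\le2\},$$

$$P_s=e^{ms}\det M_s\cdot E_\nu(e^{-s},e^sM_s^{-1}),\qquad Q_s=\int_{\Omega_s}E_\nu(1,A_\lambda)\,d\lambda.$$

Set $P_0=Q_0=\|\nu\|^2$. For every fixed $C_0$ and all $|y|\le e^{-t}$,

$$e^{kt}I_\nu(C_0e^{-t})\lesssim p(y)+\log(2n)\sum_{s\ge0}\min(1,e^{s-t})\sqrt{P_sQ_s}.$$

*Proof.* Up to a constant, the left side is at most the average of $p$ over the ball of radius $(C_0+1)e^{-t}$. By Fourier inversion, the oscillation of $p$ on that ball is

$$\lesssim\int_{|M^{-1}\lambda|\le1}\min(1,e^{-t}|\lambda|)\,|\Phi(\lambda)|\,d\lambda,\qquad\Phi(\lambda)=\sum_{i\le j}\nu_i\nu_je^{\mathrm i\lambda\cdot D_{ij}}.$$

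The region $|\lambda|\le1$ gives the term $s=0$. Let $\Omega$ be the part with $e^{s-1}<|\lambda|\le e^s$. We must show that $\int_\Omega|\Phi|\lesssim\log(2n)\sqrt{P_sQ_s}$.

Dyadic intervals partition $\{i\le j\}$ into products $\mathcal I\times\mathcal J$ on $O(\log2n)$ levels. Within one level, the sets $\mathcal I$ are disjoint, and so are the sets $\mathcal J$. Energies are superadditive. By Cauchy–Schwarz, it suffices to treat one product, with $P_s$ computed on $\mathcal J$ and $Q_s$ on $\mathcal I$.

Put $\bar u_i=u_i-\Xi_ix_i$ and

$$f_\lambda(x)=\sum_{i\in\mathcal I}\nu_ie^{-\mathrm i\lambda\cdot(\bar u_i+\Xi_ix)}.$$

The sum in question is $\sum_{j\in\mathcal J}\nu_je^{\mathrm i\lambda\cdot u_j}f_\lambda(x_j)$. Choose a fixed real Schwartz function $W$ that is at least $1$ on the $x$-projection of $K$ and has compactly supported Fourier transform. The spectrum of $Wf_\lambda$ lies in $|\xi|\lesssim e^s$. By Plancherel and Cauchy–Schwarz, the squared modulus of the sum is $\lesssim P(\lambda)Q(\lambda)$, where

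$$P(\lambda)=\int_{|\xi|\lesssim e^s}\Big|\sum_{j\in\mathcal J}\frac{\nu_j}{W(x_j)}e^{\mathrm i(\lambda\cdot u_j+\xi\cdot x_j)}\Big|^2d\xi,\qquad Q(\lambda)=\|Wf_\lambda\|_2^2.$$

To integrate $P$, majorize the region of $(\lambda,\xi)$ by a nonnegative function of integral $O(e^{ms}\det M_s)$ whose Fourier transform is supported in $\{|M_su|\le1,\ |x|\le e^{-s}\}$. Expanding the square gives $\int_\Omega P\lesssim P_s$.

To integrate $Q$, take a smooth $\varpi\ge0$ supported in $(1/4,2)$ and equal to $1$ on $[1/2,1]$. Then

$$\int_\Omega Q\lesssim\int_{\Omega_s}\int\varpi(\tau)Q(\tau\lambda)\,d\tau\,d\lambda.$$

Expand $Q$ as a sum over pairs, and write $\Delta\Xi,\Delta\bar u$ for their differences. The kernel of the inner integral vanishes unless $|\Delta\Xi^\top\lambda|\lesssim1$. Integration by parts bounds it by $O((1+|\lambda\cdot\Delta\bar u|)^{-2})$.

The inner integral is therefore at most a constant times the sum of the squared masses of unit cubes in the coordinates $(\lambda\cdot\bar u,\Xi^\top\lambda)$. Two points in one cube satisfy $\omega^{-1}\omega'\in\varphi_{1,A_\lambda}K$, because $D(\omega,\omega')=\Delta\bar u+\Delta\Xi\,x'$. Thus $\int_\Omega Q\lesssim Q_s$. Cauchy–Schwarz in $\lambda$ finishes the proof. ∎

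**Lemma 6 (Propagation over many shapes).** Fix $0<\epsilon_0\le1$, $\theta>0$, and $v$ with $\alpha+\beta\ge m+k+1+\epsilon_0$. Let $L$ be large, $\theta L\le t\le L$, and $0\le S\le L$. Suppose that $\mu$ is $v$-spread to depth $2L+S$, and that $\log(2n)\le e^{\epsilon_0t/8}$.

Let $\mathcal Z$ be a set of net shapes of size at most $S$, or the identity shape alone. If

$$\sum_{z\in\mathcal Z}\frac{(\mu\otimes\mu)\{i\le j:\ \omega_i^{-1}\omega_j\in\varphi_zK,\ |D^z_{ij}|\le C_0e^{-t}\}}{\mathfrak m_v(z)}\ge e^{-(k+\epsilon_0/4)t},$$

then $I_\mu(e^{-L})\ge e^{-kL-C(S+t)}$, where $C$ depends only on $m,k,\Gamma,v$.

*Proof.* For $z\in\mathcal Z$ and $\omega_0\in\mathbf H$, apply $\omega_0^{-1}\varphi_z^{-1}$ to $\mu$, and restrict the result to a sufficiently large fixed bounded set. Apply Lemma 5 to each such configuration, with $M=e^{2L}I$. Combine the inequalities using

$$\langle\,\cdot\,\rangle=\sum_z\mathfrak m_v(z)^{-1}\int\cdot\ d\omega_0,$$

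where $d\omega_0$ is Lebesgue measure, which is a Haar measure on $\mathbf H$. The combined left side is $\gtrsim e^{-\epsilon_0t/4}$. The integral over $\omega_0$ of the local energy at shape $z'$ is $O(E_\mu(zz'))$.

Only $s\le2L+O(1)$ contributes. Summing Lemma 4(a) over profiles and values of $r$ gives

$$\langle P_s\rangle\lesssim L^{O(1)}e^{(m+k-\alpha)s}.$$

This also covers $Q_0=P_0$.For $Q_s$ with $s\ge1$, write $z=(r,A)$, and round $AA_\lambda$ to a net matrix $A'$. For given $A$ and $A'$, the corresponding frequencies have measure $O(e^s)$. Put

$$\sigma=\sum_{j\ge2}\big(b_j(AA_\lambda)-b_j(A)\big).$$

Each summand is nonnegative, so

$$\mathfrak m_v(r,A')/\mathfrak m_v(r,A)\lesssim e^{-\beta s-\Gamma\sigma}.$$

We claim that, given $A'$, $s$ and $\lfloor\sigma\rfloor$, there are $O(e^{2k^2\sigma})$ possibilities for $A$. Indeed, $b_1(A)=b_1(A')-s+\sigma+O(1)$. Up to a constant, the ellipsoid of $A$ therefore contains the convex hull of the ellipsoid of $A'$ and the ball of radius $e^{-b_1(A')+s-\lfloor\sigma\rfloor}$. This hull has volume $\gtrsim e^{s-\sigma}|\det A'|$, while $|\det A|\asymp e^s|\det A'|$. So $A$ is within distance $\sigma+O(1)$ of a known matrix, and (F2) proves the claim.

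Since $\Gamma>2k^2$, the sum over $A$ converges. Another application of Lemma 4(a) gives

$$\langle Q_s\rangle\lesssim L^{O(1)}e^{(1-\beta)s}.$$

By Cauchy–Schwarz, $\langle\sqrt{P_sQ_s}\rangle\lesssim L^{O(1)}e^{-\epsilon_0s/2}$. The total error in Lemma 5 is thus $O(L^{O(1)}e^{-3\epsilon_0t/8})$, which is smaller than the main term for large $L$. Hence

$$\langle p(y)\rangle\gtrsim e^{-\epsilon_0t/4}\qquad(|y|\le e^{-t}).$$

Integrate over $|y|\le e^{-L}/2$. Since $M=e^{2L}I$, pairs with $|D^z|>e^{-L}$ contribute less than any fixed power of $e^{-L}$. Finally, $|D|\le|D^z|$, and $\sum_z\mathfrak m_v(z)^{-1}\lesssim e^{O(S)}$ by (F2). The stated bound follows. ∎
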